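# Pure-Strategy Nash Equilibria in a Two-Party Policy Competition: Uniqueness, Exact Conditions for Existence, and Logarithmic-Time Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the two-party policy competition game of Lin, Lu, Chen and Hung (2026). Each party picks a policy in the Euclidean unit ball, voters evaluate policies by inner products, and a party maximizes the expected utility of its supporters. Lin et al. proved that a pure-strategy Nash equilibrium (PSNE) exists when the winning probability is one particular affine function of the total utility difference. We replace this function by an arbitrary nondecreasing link $F:\mathbb R\to(0,1)$, with arbitrary sensitivity and bias. First, we prove that the game has at most one PSNE for every such link, provided that the two aggregate preference vectors are not collinear. Next, we determine exactly which links guarantee existence. Every instance has a PSNE if and only if $1/F$ and $1/(1-F)$ are convex, and every consensus-reachable instance has one if and only if $1/F^2$ and $1/(1-F)^2$ are convex. Finally, we give a bisection algorithm for $\varepsilon$-approximate PSNE. In the original game with $n$ voters and $k$ issues, it lowers the running time from $O(nk+(k/\varepsilon)\log(1/\varepsilon))$ to $O(nk+\log(1/\varepsilon))$.

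## 1 Introduction and Motivation

In the spatial theory of voting, which goes back to Hotelling [10] and Downs [6], parties compete by choosing points in a policy space. With several issues, majority rule typically leaves no stable pair of policies [15]. Lin, Lu and Chen [11] studied a different model, in which the winner is random, a candidate who brings more total utility is more likely to win, and each party cares about the expected utility of its own supporters. Lin, Lu, Chen and Hung [13] extended this model from finitely many candidates to policy vectors, and proved that a PSNE exists in every dimension.

Their theorem concerns the winning probability $\frac12+\frac t8$, where $t$ is the total utility difference. The hypothesis behind the model, and the one their simulations support, is only that the winning probability is *isotonic*, that is, nondecreasing in $t$. Other isotonic functions are the first direction for future research listed in [13]. That work also does not decide whether the equilibrium is unique, and in its experiments gradient ascent ends at different profiles from different starting points. In this paper we settle both questions.

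### 1.1 Our Contributions

We let party $A$ win with probability $F(v+\beta t)$. Here $F$ is a nondecreasing *link* with values in $(0,1)$, $\beta>0$ is the *sensitivity* of the electorate, and $v$ is a *bias*, such as an incumbency advantage. We call $F$ *$\gamma$-regular* if $F^{-\gamma}$ and $(1-F)^{-\gamma}$ are convex. As in [13], an instance is *consensus-reachable* if each party's aggregate preference vector has a nonnegative inner product with that of the whole electorate. Our results are as follows.

- **Uniqueness (Theorem 1).** For every link, continuous or not, an instance with non-collinear aggregate preferences has at most one PSNE. In particular, every such instance of the game in [13] has exactly one.
- **Exact conditions for existence (Theorem 2).** A link on $\mathbb R$ yields a PSNE in all instances if and only if it is 1-regular, and in all consensus-reachable instances if and only if it is 2-regular. The affine, softmax and Gaussian links are 1-regular. So the sufficiency part contains the existence theorems of [13], and the necessity part shows that no further link can be added.
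- **Sharpness without bias (Theorem 3).** Neither exponent can be increased, even if the link is symmetric and $v=0$.
- **Computation (Theorem 4).** Under the conditions of Theorem 2, an $\varepsilon$-approximate PSNE can be found in time logarithmic in $1/\varepsilon$. This improves the dependence on $\varepsilon$ in [13] exponentially.

**Organization of this paper.** Sect. 2 sets up the model, and Sect. 3 treats collinear preferences. Uniqueness is proved in Sect. 4 and used in Sect. 5 to characterize existence. Sect. 6 gives the algorithm, and Sect. 7 lists open questions.

### 1.2 Related Work

**On election games.** In the discrete model, a PSNE exists for two egoistic parties under linear and softmax winning probabilities [11]. With three or more parties it may fail to exist, and deciding existence is NP-complete [12]. The closest work to ours is [13]. We take from it the model, the notion of consensus-reachability, and the idea of restricting each party to a circular arc.

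**On policy-motivated parties.** Parties that maximize the expected utility of the winning policy were studied by Wittman [18], Hansson and Stuart [9] and Calvert [3]; see Duggan [7] for a survey. Existence results in this literature assume concavity or log-concavity conditions on the winning probability (e.g., [16]). Saporiti [17] obtained uniqueness in a one-dimensional model with equally office-motivated parties. We know of no earlier uniqueness theorem for such games that needs only monotonicity of the link.

**On generalized concavity.** Caplin and Nalebuff [4] used convexity of the reciprocal of demand to prove existence of price equilibria. Our sufficiency proof for $\gamma=1$ is their argument applied to this game. For a smooth distribution function, convexity of $1/(1-F)$ is Myerson's regularity condition [8, 14], which explains our terminology. The new parts of Theorem 2 are the exponent 2 and both necessity statements. In Lemma 3 we use the differentiable sandwich idea of Clausen and Strub [5].

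## 2 The Model and Preliminaries

There are $n$ voters, each supporting party $A$ or party $B$ and each holding a preference vector in $\mathbb R^k$. Let $Q_A$ and $Q_B$ be the sums of these vectors over the two groups, normalized so that $\|Q_A\|,\|Q_B\|\le1$. Put $Q=Q_A+Q_B$ and $q=\|Q\|$. The parties choose policies $\mathbf z_A,\mathbf z_B$ in the closed unit ball $S\subset\mathbb R^k$.

### 2.1 Isotonic Winning Probabilities

A *link* is a nondecreasing function $F:J\to(0,1)$ on an open interval $J$. An *instance* for $F$ consists of $k,Q_A,Q_B$, a sensitivity $\beta>0$ and a bias $v$ such that $[v-2\beta q,v+2\beta q]\subset J$. Party $A$ wins with probability
$$p_A=F\big(v+\beta(\mathbf z_A-\mathbf z_B)^\top Q\big).$$
The game of [13] has $F(t)=\frac12+\frac t8$ on $J=(-4,4)$, with $\beta=1$ and $v=0$. The condition on $J$ omits only the case where $Q_A=Q_B$ is a unit vector, and there $(Q_A,Q_A)$ is trivially an equilibrium.

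**Definition 1** ([13]). An instance is *consensus-reachable* if $Q_A^\top Q\ge0$ and $Q_B^\top Q\ge0$.

**Definition 2.** For $\gamma>0$, a link is *$\gamma$-regular* if $F^{-\gamma}$ and $(1-F)^{-\gamma}$ are convex.

The condition becomes weaker as $\gamma$ grows. If $F$ and $1-F$ are log-concave, then $F$ is 1-regular, because the exponential of a convex function is convex. This covers the affine link, the softmax link $1/(1+e^{-t})$ and the Gaussian distribution function.

**Fact 1.** *A $\gamma$-regular link is continuously differentiable.*

*Proof.* Convexity of $F^{-\gamma}$ gives one-sided derivatives with $F'_-\ge F'_+$. Convexity of $(1-F)^{-\gamma}$ gives the reverse inequality. So $F^{-\gamma}$ is a differentiable convex function, and its derivative is therefore continuous. ∎

### 2.2 The Payoff Functions

The payoff of party $i\in\{A,B\}$ is $R_i=p_A\,\mathbf z_A^\top Q_i+(1-p_A)\,\mathbf z_B^\top Q_i$. A profile is an *$\varepsilon$-PSNE* if no party can raise its payoff by more than $\varepsilon$ by deviating, and a *PSNE* if this holds with $\varepsilon=0$.

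Define the *stakes* $a=(\mathbf z_A-\mathbf z_B)^\top Q_A$ and $b=(\mathbf z_B-\mathbf z_A)^\top Q_B$. Then
$$R_A=\mathbf z_B^\top Q_A+p_Aa,\qquad R_B=\mathbf z_A^\top Q_B+(1-p_A)b .$$
Hence $A$ maximizes its *gain* $p_Aa$, and $B$ maximizes its gain $(1-p_A)b$.

If $Q\neq0$, put $\mathbf e=Q/q$ and call $d=\mathbf e^\top(\mathbf z_A-\mathbf z_B)\in[-2,2]$ the *lead*. Then $p_A=P(d)$, where $P(d):=F(v+\beta qd)$. Exchanging the names of the parties replaces $F(t)$ by $1-F(-t)$ and $v$ by $-v$, and it preserves $\gamma$-regularity.

**Fact 2** (cf. [4]). *Let $g\ge0$ and $w>0$ be continuous on a compact interval, with $g^\gamma$ concave and $w^{-\gamma}$ convex, and let $G=wg$. Suppose that $g(x)>0$ and that $g,w$ are differentiable at $x$. Then $G(x')>G(x)$ implies $G'(x)(x'-x)>0$. If $g^\gamma$ is strictly concave, then $G$ has a unique maximizer.*

*Proof.* For $c\ge0$, the function $\psi=g^\gamma-c^\gamma w^{-\gamma}=w^{-\gamma}(G^\gamma-c^\gamma)$ is concave. For $c=G(x)$ we get $\psi'(x)(x'-x)\ge\psi(x')>0$, and $\psi'(x)$ is a positive multiple of $G'(x)$. For $c=\max G$, the functions $\psi$ and $G$ have the same maximizers, and $\psi$ is strictly concave if $g^\gamma$ is. ∎

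## 3 The Existence of PSNE in the One-Dimensional Setting

We first treat the case where $Q_A$ and $Q_B$ are *collinear*, that is, linearly dependent. This includes $k=1$.

**Lemma 1.** *If $F$ is continuous and $Q_A,Q_B$ are collinear, then a PSNE exists.*

*Proof.* If $Q=0$, then $p_A$ is constant and each party simply maximizes its supporters' utility. Otherwise $Q_A=c_A\mathbf e$ and $Q_B=c_B\mathbf e$ with $c_A+c_B>0$, and we may assume $c_B>0$. Against any $\mathbf z_A$, the policy $\mathbf z_B=\mathbf e$ maximizes both $1-p_A$ and $b$, and it makes $b\geq 0$. So it is always a best response.

If $c_A\ge0$, the same holds for $\mathbf z_A=\mathbf e$. If $c_A<0$, the gain of $A$ against $\mathbf e$ is
$$|c_A|(1-x)P(x-1),\qquad x=\mathbf e^\top\mathbf z_A\in[-1,1].\tag{1}$$
This continuous function has a maximizer $x$, and $(x\mathbf e,\mathbf e)$ is a PSNE. ∎

*Remark.* Uniqueness can fail here. For example, if $Q_A=0$, then $A$ is indifferent among all policies.

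## 4 The Uniqueness of PSNE in the Multi-Dimensional Setting

In this section $F$ is an arbitrary link and $Q_A,Q_B$ are not collinear. Then there are a unit vector $\mathbf f\perp\mathbf e$ and a number $h>0$ with
$$Q_A=c_A\mathbf e+h\mathbf f,\qquad Q_B=c_B\mathbf e-h\mathbf f,\qquad c_A+c_B=q>0 .$$

### 4.1 Reduction to Two Arcs

Write $s_x=\sqrt{1-x^2}$, $x_0=c_A/\|Q_A\|$ and $y_0=c_B/\|Q_B\|$, so that $x_0,y_0\in(-1,1)$. The *arcs* of the two parties consist of the policies
$$\mathbf z_A(x)=x\mathbf e+s_x\mathbf f\quad(x\in X:=[x_0,1]),\qquad \mathbf z_B(y)=y\mathbf e-s_y\mathbf f\quad(y\in Y:=[y_0,1]).$$
Each arc runs from the party's favorite policy to $\mathbf e$.

**Lemma 2.** *Against any policy of the opponent, every policy off a party's arc is strictly worse than some policy on it.*

*Proof.* By symmetry, consider $A$. Let $x=\mathbf e^\top\mathbf z_A$. Replacing $\mathbf z_A$ by $x\mathbf e+s_x\mathbf f$ keeps $p_A>0$ unchanged, and it strictly raises $a$ unless the two policies coincide. This settles the case $x\ge x_0$.

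If $x<x_0$, then $\mathbf z_A(x_0)=Q_A/\|Q_A\|$ has winning probability $p_0\ge p_A$ and a stake $a_0$ with $a_0\ge0$ and $a_0>a$. Hence $p_0a_0\ge p_Aa_0>p_Aa$. ∎

So the PSNE of the game are exactly those of its restriction to $X\times Y$. There the lead is $d=x-y$, and
$$a(x,y)=c_A(x-y)+h(s_x+s_y),\qquad b(x,y)=c_B(y-x)+h(s_x+s_y).$$
Define
$$\lambda(x)=\frac{hx}{s_x}-c_A,\qquad \mu(y)=\frac{hy}{s_y}-c_B,$$
with $\lambda(1)=\mu(1)=+\infty$. We have $\lambda(x_0)=\mu(y_0)=0$, $\lambda'(x)=h/s_x^3>0$ and $\mu'(y)=h/s_y^3>0$. Moreover,
$$\partial_xa=-\lambda,\qquad\partial_ya=-(q+\mu),\qquad\partial_xb=-(q+\lambda),\qquad\partial_yb=-\mu.\tag{2}$$
Thus both stakes are strictly decreasing in each variable on $X\times Y$. They vanish at $(1,1)$ and are positive elsewhere.

### 4.2 Comparing Two Equilibria

Although the link need not be continuous, the two parties' incentives force it to be differentiable at an interior equilibrium.

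**Lemma 3.** *A PSNE $(x,y)$ either equals $(x_0,y_0)$ or lies in the interior of $X\times Y$. In the second case $P$ is differentiable at $d=x-y$, and with $p=P(d)$,*
$$P'(d)=\frac{p\lambda}{a}=\frac{(1-p)\mu}{b}.\tag{3}$$

*Proof.* The profile $(1,1)$ is not a PSNE, since $A$ obtains a positive gain by moving to $x_0$. So $a,b>0$ at $(x,y)$. Let $t$ be small, with $x+t\in X$ and $y-t\in Y$. The deviations to $x+t$ and to $y-t$ both produce the lead $d+t$. Neither is profitable, so
$$(1-p)\,\frac{b(x,y-t)-b(x,y)}{b(x,y-t)}\ \le\ P(d+t)-p\ \le\ p\,\frac{a(x,y)-a(x+t,y)}{a(x+t,y)}.\tag{4}$$
Dividing by $t$ and letting $t\downarrow0$ or $t\uparrow0$, we obtain:

- if $x<1$ and $y>y_0$, then $(1-p)\mu/b\le p\lambda/a$;
- if $y<1$ and $x>x_0$, then $p\lambda/a\le(1-p)\mu/b$.

If $y=1$, then $x<1$, and the first inequality contradicts $\mu(1)=\infty$. So $y<1$, and likewise $x<1$. The two inequalities now show that $y>y_0$ if and only if $x>x_0$. In the interior both hold, so the two outer terms of (4) have the same derivative at $t=0$. This gives (3). ∎

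The next lemma is where we use the curvature of the ball. On the interior of $X\times Y$, define
$$\Phi_A=\frac{a^2}{\lambda b},\qquad\Phi_B=\frac{b^2}{\mu a}.$$
These functions do not depend on the link.

**Lemma 4.** *$\Phi_A$ is strictly decreasing in $x$, and $\Phi_B$ is strictly decreasing in $y$.*

*Proof.* By symmetry, consider $\Phi_A$. The definitions of $\lambda$ and $\mu$ give
$$h\Big(\frac x{s_x}+\frac y{s_y}\Big)=q+\lambda+\mu>0.\tag{5}$$
As $t\mapsto t/s_t$ is odd and increasing, $x+y>0$. Put $\tau=(s_x+s_y)/(x+y)>0$. Then $\tau(s_y-s_x)=x-y$. Also $\lambda s_x+(q+\mu)s_y=c_A(s_y-s_x)+h(x+y)$. Multiplying this identity and its counterpart for $B$ by $\tau$ gives
$$a=\tau\big(\lambda s_x+(q+\mu)s_y\big),\qquad b=\tau\big((q+\lambda)s_x+\mu s_y\big).\tag{6}$$
By (2),
$$-\tau s_x\,\partial_x\log\Phi_A=\frac{2\tau\lambda s_x}{a}+\frac{\tau h}{\lambda s_x^2}-\frac{\tau(q+\lambda)s_x}{b}.\tag{7}$$
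Let $\omega=(q+\mu)s_y/(\lambda s_x)>0$. By (6), the first fraction in (7) equals $2/(1+\omega)$ and the last is at most $1$. For the middle one, $x,y\le1$ and (5) give
$$\tau h\ge\tfrac12h(s_x+s_y)\ge\tfrac12h(ys_x+xs_y)\ge\tfrac12(q+\mu)s_xs_y ,$$
so it is at least $\omega/2$. Therefore (7) is at least
$$\frac2{1+\omega}+\frac{1+\omega}2-\frac32\ \ge\ \frac12\ >\ 0 .\qquad∎$$

**Theorem 1.** *For every link, an instance in which $Q_A$ and $Q_B$ are not collinear has at most one PSNE.*

*Proof.* Suppose that $(x_1,y_1)\ne(x_2,y_2)$ are PSNE. Write $d_i=x_i-y_i$ and $p_i=P(d_i)$. By Lemma 3, all four coordinates are less than $1$.

*Case 1: $(x_2-x_1)(y_2-y_1)>0$.* Number the equilibria so that $x_1<x_2$ and $y_1<y_2$. Exchanging the parties if necessary, assume $\Delta:=d_2-d_1\ge0$. The function $H=\lambda/a=-\partial_x\log a$ is strictly increasing in $x$ and nondecreasing in $y$.

Suppose $\Delta=0$. The second equilibrium is interior, so (3) gives $P'(d_1)/P(d_1)=H(x_2,y_2)>H(x_1,y_1)$. Then $A$ profits from slightly increasing $x_1$, a contradiction.

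Suppose $\Delta>0$. Both $x_1+\Delta$ and $x_2-\Delta$ lie strictly between $x_1$ and $x_2$. So in each equilibrium, $A$ can deviate to produce the lead of the other one. This gives
$$p_1a(x_1,y_1)\ge p_2a(x_1+\Delta,y_1),\qquad p_2a(x_2,y_2)\ge p_1a(x_2-\Delta,y_2).$$
Taking logarithms,
$$\int_0^\Delta H(x_1+t,y_1)\,dt\ \ge\ \log\frac{p_2}{p_1}\ \ge\ \int_0^\Delta H(x_2-\Delta+t,y_2)\,dt .$$
This is impossible, because $x_1<x_2-\Delta$ and $y_1<y_2$.

*Case 2: $(x_2-x_1)(y_2-y_1)\le0$.* Number the equilibria so that $x_1\le x_2$ and $y_1\ge y_2$. Both are interior, since otherwise Lemma 3 would put us in Case 1. Party $A$ can reach the profile $(x_1,y_2)$ from the second equilibrium, and party $B$ can reach it from the first. By isotonicity, $p_1\le P(x_1-y_2)\le p_2$. Hence
$$p_2\,a(x_2,y_2)\ge p_1\,a(x_1,y_2),\qquad(1-p_1)\,b(x_1,y_1)\ge(1-p_2)\,b(x_1,y_2).$$
Multiplying these inequalities gives
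$$\frac{p_2}{1-p_2}\,a(x_2,y_2)\cdot\frac{1-p_1}{p_1}\,b(x_1,y_1)\ \ge\ a(x_1,y_2)\,b(x_1,y_2).$$
By (3), $p/(1-p)=\mu a/(\lambda b)$ at each equilibrium. Substituting this and dividing by $\lambda(x_1)\mu(y_2)$ eliminates the link:
$$\Phi_A(x_2,y_2)\,\Phi_B(x_1,y_1)\ \ge\ \frac{a(x_1,y_2)\,b(x_1,y_2)}{\lambda(x_1)\,\mu(y_2)}=\Phi_A(x_1,y_2)\,\Phi_B(x_1,y_2).$$
However, Lemma 4 gives $\Phi_A(x_2,y_2)\le\Phi_A(x_1,y_2)$ and $\Phi_B(x_1,y_1)\le\Phi_B(x_1,y_2)$. At least one of these is strict, since the equilibria are distinct. This is a contradiction. ∎

*Remark.* For a non-collinear instance, at most one of the different end points of gradient ascent observed in [13] can therefore be an exact equilibrium.

## 5 The Existence of PSNE in the Multi-Dimensional Setting

We now characterize the links that guarantee a PSNE. Recall that an instance specifies the sensitivity and the bias as well as the preferences.

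**Theorem 2.** *Let $F:\mathbb R\to(0,1)$ be nondecreasing.*

1. *Every instance for $F$ has a PSNE if and only if $F$ is 1-regular.*
2. *Every consensus-reachable instance for $F$ has a PSNE if and only if $F$ is 2-regular.*

*The "if" parts hold for links on any open interval. The "only if" parts use only non-collinear instances with $k=2$.*

### 5.1 Sufficiency of Regularity

Call an instance *regular* if its link is 1-regular, or if it is consensus-reachable and its link is 2-regular. For a regular non-collinear instance, the marginal gains are
$$\phi_A=P'(d)\,a-P(d)\,\lambda,\qquad\phi_B=P'(d)\,b-(1-P(d))\,\mu .$$
We read $\phi_A=-\infty$ at $x=1$ and $\phi_B=-\infty$ at $y=1$.

**Lemma 5.** *In a regular non-collinear instance, the best responses $\xi_A:Y\to X$ and $\xi_B:X\to Y$ are single-valued and continuous. Moreover,*
$$\operatorname{sign}\phi_A(x,y)=\operatorname{sign}(\xi_A(y)-x),\qquad\operatorname{sign}\phi_B(x,y)=\operatorname{sign}(\xi_B(x)-y).$$

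*Proof.* By symmetry, consider $A$, and fix $y$. The stake $a$ is strictly concave in $x$, since $\partial_x^2a=-h/s_x^3$.

We claim that in a consensus-reachable instance even $a^2$ is strictly concave on $X$. In that case $c_A\ge0$ and $x_0\ge0$. So for $x\in(x_0,1)$ we have $0<\lambda<h/s_x$ and
$$a(x,y)\ge a(x,1)=hs_x-c_A(1-x)\ge hxs_x-c_A(1-x^2)=\lambda s_x^2 .$$
Therefore
$$\tfrac12\,\partial_x^2(a^2)=\lambda^2-\frac{ah}{s_x^3}\le\lambda\Big(\lambda-\frac h{s_x}\Big)<0 .$$

Thus Fact 2 applies to the gain $P(x-y)a(x,y)$, with $\gamma=1$ or $\gamma=2$. The maximizer $\xi_A(y)$ is unique, and so it is continuous in $y$ by compactness. It is less than $1$, because $\phi_A\to-\infty$ as $x\to1$.

Fact 2 gives the sign of $\phi_A$ at every $x<1$ other than $\xi_A(y)$. At an interior maximizer, $\phi_A=0$. If the maximizer is $x_0$, then $\phi_A\le0$ there by optimality, while $\phi_A=P'(d)a\ge0$ because $\lambda(x_0)=0$. ∎

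*Proof of the "if" parts of Theorem 2.* Collinear instances are covered by Fact 1 and Lemma 1. Otherwise, the continuous map $\xi_A\circ\xi_B:X\to X$ has a fixed point $x$, and $(x,\xi_B(x))$ is a PSNE. ∎

### 5.2 Necessity of Regularity

In this subsection $J=\mathbb R$. The *symmetric preferences* are $Q_A=(\frac12,\frac12)$ and $Q_B=(\frac12,-\frac12)$. They are consensus-reachable, with $q=1$ and $X=Y=[1/\sqrt2,1]$. We first rule out jumps.

**Lemma 6.** *If $F$ is discontinuous at $v$, then the instance with the symmetric preferences and bias $v$ has no PSNE for all sufficiently small $\beta$.*

*Proof.* Let $p_-<p_+$ be the one-sided limits of $F$ at $v$. Suppose that equilibria exist along a sequence $\beta\to0$. Passing to a subsequence, they converge to some $(x,y)$, and their winning probabilities converge to some $p\in[p_-,p_+]$. The equilibrium conditions give in the limit
$$p\,a(x,y)\ge p_+a(x',y)\quad(y<x'\le1),$$
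$$(1-p)\,b(x,y)\ge(1-p_-)\,b(x,y')\quad(x<y'\le1).$$
They also give $p\,a(x,y)\ge p_-a(x_0,y)>0$, so $(x,y)\ne(1,1)$.

If $x>y$, any $x'\in(y,x)$ violates the first inequality. If $x<y$, any $y'\in(x,y)$ violates the second. So $x=y<1$. Letting $x'\downarrow x$ and $y'\downarrow y$ now yields $p_+\le p\le p_-$, a contradiction. ∎

For continuous links, we use Theorem 1. If equilibria always exist, uniqueness makes them depend continuously on the parameters. When $\|Q_A\|$ is tiny, party $B$ stays close to $\mathbf e$, so $A$ essentially solves a one-variable optimization problem. The maximizers of that problem then cannot jump.

**Lemma 7.** *Let $F$ be continuous. Let $\rho_r\in[\pi/2,\pi]$, $\beta_r>0$, $v_r\in\mathbb R$ and $u_r\in[0,2]$ depend continuously on $r\in[0,1]$, and define*
$$M_r(u)=F(v_r-\beta_ru)\Big(\sqrt{u(2-u)}\,\sin\rho_r-u\cos\rho_r\Big),\qquad u\in[0,2].$$
*Suppose that all maximizers of $M_0$ exceed $u_0$, and that all maximizers of $M_1$ are less than $u_1$. Then one of the following holds.*

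- *For some $r$, the point $u_r$ maximizes $M_r$.*
- *For some $r$, a non-collinear instance with $k=2$ and bias $v_r$ has no PSNE. This instance is consensus-reachable if $\rho_r=\pi/2$.*

*Proof.* For $0<\eta<\frac12$, let $\Gamma(r,\eta)$ be the instance with bias $v_r$, sensitivity $2\beta_r$ and
$$Q_A=\eta(\cos\rho,\sin\rho),\qquad Q_B=(\tfrac12,0)-Q_A,\qquad\text{where }\rho=\min\{\rho_r,\pi-\eta\}.$$
It is non-collinear, and it is consensus-reachable if $\rho_r=\pi/2$. It has $\mathbf e=(1,0)$, $\mathbf f=(0,1)$ and $P(d)=F(v_r+\beta_rd)$.

Suppose that each $\Gamma(r,\eta)$ has a PSNE $(x,y)$. It is unique by Theorem 1, so we may define $U(r,\eta)=1-x$. The payoffs are jointly continuous in $r$ and the policies. Hence $U(\cdot,\eta)$ is a bounded function with a closed graph, and so it is continuous.

Now let $\eta_j\to0$ and $r_j\to r$. Then $y_0\to1$, so the equilibrium policy of $B$ tends to $\mathbf e$. Consider the gain of $A$ from playing $(1-u,\sqrt{u(2-u)})$ against that policy. Divided by $\eta_j$, it tends to $M_r(u)$ uniformly in $u\in[0,2]$. Consequently, every limit point of $U(r_j,\eta_j)$ maximizes $M_r$.

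In particular, $U(0,\eta)>u_0$ and $U(1,\eta)<u_1$ for all small $\eta$. By the intermediate value theorem, $U(r(\eta),\eta)=u_{r(\eta)}$ for some $r(\eta)$. Choose a sequence $\eta\to0$ along which $r(\eta)$ converges to some $r$. Then $u_r$ maximizes $M_r$. ∎

*Proof of the "only if" parts of Theorem 2.* Put $(\gamma,\rho)=(1,\pi)$ for part 1 and $(\gamma,\rho)=(2,\pi/2)$ for part 2. Assume that every instance in the corresponding class has a PSNE. By Lemma 6, $F$ is continuous. It suffices to prove that $F^{-\gamma}$ is convex, since exchanging the parties then gives the same for $(1-F)^{-\gamma}$. We show that $F^{-\gamma}$ has a supporting line at every $t_0\in\mathbb R$.

If $F$ is constant on $[t_0,\infty)$, the horizontal line is supporting. Otherwise, pick $t_1>t_0$ with $F(t_1)>F(t_0)$. Fix $L\le t_0-2$, and choose $V>t_1$ so large that
$$F(t_0)^\gamma(V-L)<F(t_1)^\gamma(V-t_1).\tag{8}$$
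We apply Lemma 7 with
$$\rho_r=\rho,\qquad v_r=t_0+r(V-t_0),\qquad\beta_r=\frac{v_r-L}2,\qquad u_r=\frac{v_r-t_0}{\beta_r}.$$
In the variable $t=v_r-\beta_ru\in[L,v_r]$, the point $u_r$ becomes $t_0$, and $M_r^\gamma$ is a positive multiple of
$$F(t)^\gamma\,(v_r-t)\,(t-L)^{\gamma-1}.\tag{9}$$
For $\gamma=1$, the last factor is read as $1$.

For $r=0$, the function (9) vanishes at its right endpoint $t_0$, so all maximizers have $t<t_0$, that is, $u>u_0$. For $r=1$, inequality (8) shows that $t_1$ is better than every $t\in[L,t_0]$, so all maximizers have $u<u_1$.

The second alternative of Lemma 7 is excluded by assumption. Hence $t_0$ maximizes (9) for some $r$, and $v_r>t_0$ because the maximum is positive. With $\sigma_L=1/(v_r-t_0)>0$, this says that
$$F(t)^{-\gamma}\ \ge\ F(t_0)^{-\gamma}\big(1-\sigma_L(t-t_0)\big)\Big(\frac{t-L}{t_0-L}\Big)^{\gamma-1}\tag{10}$$
for $L<t\le v_r$. It also holds for $t>v_r$, where the right side is negative.

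Taking $t=t_0-1$ in (10) gives $\sigma_L\le2\,(F(t_0)/F(t_0-1))^\gamma$, a bound independent of $L$. So $\sigma_L$ converges to some $\sigma$ along a sequence $L\to-\infty$. In the limit, (10) becomes
$$F(t)^{-\gamma}\ge F(t_0)^{-\gamma}\big(1-\sigma(t-t_0)\big)\qquad\text{for all }t\in\mathbb R .$$
This is the required supporting line. ∎

*Remark.* Suppose that the election is decided by a fair coin with some probability in $(0,1)$, and by the softmax link otherwise. Then $F^{-2}$ is bounded and nonconstant on $\mathbb R$, so it is not convex. However small that probability is, some consensus-reachable instance has no PSNE.

### 5.3 The Unbiased Case

The necessity proof varies the bias. We now show that the exponents remain best possible when there is none. Let $F_\nu$ be Student's $t$ distribution function with $\nu>0$ degrees of freedom. It is smooth, it is *symmetric* in the sense that $F_\nu(-t)=1-F_\nu(t)$, and $F_\nu(-t)=\Theta(t^{-\nu})$ as $t\to\infty$.

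**Fact 3** (cf. [2]). *$F_\nu$ is $\gamma$-regular if and only if $\gamma\ge1/\nu$.*

*Proof.* Write $F=F_\nu$ and $F'=g^{-\nu-1}$, where $g$ is a positive multiple of the convex function $\sqrt{\nu+t^2}$. Convexity of $F^{-1/\nu}$ is equivalent to $FF''\le(1+1/\nu)(F')^2$. This is clear for $t\ge0$, where $F''\le0$. For $t<0$, bounding $g$ below by its tangent at $t$ and integrating gives $F\le g^{-\nu}/(\nu|g'|)$. Since $F''=(\nu+1)g^{-\nu-2}|g'|$, the inequality follows. By symmetry, $F$ is $(1/\nu)$-regular.

If $\gamma<1/\nu$, then $F^{-\gamma}$ is unbounded but sublinear as $t\to-\infty$, so it is not convex. ∎

By Theorem 2, the links $F_\nu$ with $\frac12\le\nu<1$ guarantee a PSNE in all consensus-reachable instances, but not in all instances. So the two cases distinguished in [13] really differ.

**Theorem 3.** *Let the link be $F_\nu$ and let $v=0$.*

1. *If $\nu<\frac12$, the instance with the symmetric preferences has no PSNE for all sufficiently large $\beta$.*
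2. *If $\frac12<\nu<1$, some instance with $k=2$ has no PSNE.*

*Hence, even for symmetric links and zero bias, $\gamma$-regularity does not guarantee a PSNE for any $\gamma>1$. In the consensus-reachable case, it does not for any $\gamma>2$.*

*Proof.* (1) If $(x,y)$ is a PSNE, then so is $(y,x)$. By Theorem 1 and Lemma 3, $x=y<1$. Here $a=s_x$ and $\lambda\le1/(2s_x)$. Since increasing $x$ is unprofitable,
$$\beta F_\nu'(0)\,s_x\le\frac\lambda2\le\frac1{4s_x}.$$
So the gain of $A$ is $s_x/2=O(\beta^{-1/2})$. Deviating to $x_0$ gives at least $F_\nu(-\beta)\,a(x_0,1)=\Omega(\beta^{-\nu})$, which is larger for large $\beta$.

(2) In Lemma 7, take $v_r=0$, a large constant $\beta_r=\beta$, $u_r=u^*:=\beta^{-1/2}$ and $\rho_r=\pi-r\pi/2$. Then $M_r=|\cos\rho_r|\,M_0+\sin\rho_r\,M_1$, where
$$M_0(u)=uF_\nu(-\beta u),\qquad M_1(u)=\sqrt{u(2-u)}\,F_\nu(-\beta u).$$
There is a constant $C$ with $F_\nu(-t)\le Ct^{-\nu}$ for all $t>0$. Therefore, as $\beta\to\infty$,
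$$\max_{u\le u^*}M_0(u)\le C\beta^{-\nu}(u^*)^{1-\nu}=o(\beta^{-\nu}),\qquad M_0(1)=\Theta(\beta^{-\nu}),$$
$$\max_{u\ge u^*}M_1(u)\le\sqrt2\,C\beta^{-\nu}(u^*)^{1/2-\nu}=o(\beta^{-1/2}),\qquad M_1(1/\beta)=\Theta(\beta^{-1/2}).$$
For large $\beta$ we thus have $M_0<\frac12\max M_0$ on $[0,u^*]$ and $M_1<\frac12\max M_1$ on $[u^*,2]$. So the hypotheses of Lemma 7 hold. Moreover, for every $r$,
$$M_r(u^*)<\tfrac12\big(|\cos\rho_r|\max M_0+\sin\rho_r\max M_1\big)\le\max M_r .$$
The first alternative of Lemma 7 fails, so the second holds.

The last assertions follow from (1), (2) and Fact 3. ∎

## 6 Bisection Replaces the Grid

We count operations on real numbers. An arithmetic operation, a comparison, a square root, or an evaluation of $F$ or $F'$ takes unit time. Let $\mathcal L$ be a given upper bound on $P'$ over $[-2,2]$. In the game of [13], one can take $\mathcal L=\frac14$.

Consider a regular non-collinear instance. By Theorems 1 and 2 it has exactly one PSNE, whose lead we denote by $d^*$. We search for $d^*$ first. For $d\in[x_0-1,1-y_0]$, let $\ell_d=\{(x,y)\in X\times Y:x-y=d\}$, a nonempty segment ordered by $x$. Define the compact sets
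$$E^+=\{(x,y):\xi_A(y)\ge x,\ \xi_B(x)\le y\},\qquad E^-=\{(x,y):\xi_A(y)\le x,\ \xi_B(x)\ge y\}.$$
On $E^+$ both best responses weakly increase the lead, and on $E^-$ both weakly decrease it. Note that $(x_0,1)\in E^+$ and $(1,y_0)\in E^-$.

**Lemma 8.** *Every $\ell_d$ meets $E^+\cup E^-$. If $d_-\le d_+$, $\ell_{d_-}$ meets $E^+$ and $\ell_{d_+}$ meets $E^-$, then $d^*\in[d_-,d_+]$.*

*Proof.* Suppose that $\ell_d$ misses both sets. Then $\xi_A(y)-x$ and $\xi_B(x)-y$ are nonzero and have the same sign at each point of $\ell_d$. By continuity, this sign is constant. At the lower end $x=x_0$ or $y=y_0$, so the sign is positive. At the upper end $x=1$ or $y=1$, so it is negative. This is a contradiction.

For the second claim, the leads attained on $E^+$ and on $E^-$ form two closed sets. They cover $[d_-,d_+]$ and both meet it. So for some $d\in[d_-,d_+]$, the segment $\ell_d$ contains points $w^+\in E^+$ and $w^-\in E^-$.

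Along $\ell_d$, the values $P(d)$ and $P'(d)\geq0$ are fixed, the stakes decrease, and $\lambda,\mu$ strictly increase. Hence $\phi_A$ and $\phi_B$ strictly decrease. By Lemma 5, $\phi_A(w^+)\ge0\ge\phi_A(w^-)$, so $w^+\le w^-$. Likewise $\phi_B(w^+)\le0\le\phi_B(w^-)$, so $w^+\ge w^-$. Thus $w^+=w^-\in E^+\cap E^-$ is the PSNE. ∎

Given such an interval $[d_-,d_+]$, define
$$W=\big\{(x,y)\in X\times Y:\ x-y,\ \ \xi_A(y)-y,\ \ x-\xi_B(x)\ \text{ all lie in }[d_-,d_+]\big\}.$$
This set contains the PSNE.

> **Algorithm `Bisect-PSNE`**
>
> 1. Compute $Q_A,Q_B,\mathbf e,\mathbf f,c_A,c_B,h,x_0,y_0$. Set $\delta=(\varepsilon/(7+14\mathcal L))^2$, $d_-=x_0-1$ and $d_+=1-y_0$.
> 2. While $d_+-d_->\delta$: let $d=(d_-+d_+)/2$. If $\ell_d$ meets $E^+$, set $d_-=d$. Otherwise set $d_+=d$.
> 3. Set $T=X\times Y$. While a side of $T$ is longer than $\delta$: split $T$ into four equal closed rectangles, and replace $T$ by one that meets $W$.
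> 4. Return $(\mathbf z_A(\hat x),\mathbf z_B(\hat y))$, where $(\hat x,\hat y)$ is the center of $T$.

**Theorem 4.** *For every regular instance and every $\varepsilon\in(0,1)$, an $\varepsilon$-PSNE can be computed in time $O(nk+\log((1+\mathcal L)/\varepsilon))$. For the game of [13], the time is $O(nk+\log(1/\varepsilon))$.*

*Proof.* Assume first that the instance is non-collinear.

*Correctness.* By Lemma 8, Step 2 keeps $\ell_{d_-}$ meeting $E^+$ and $\ell_{d_+}$ meeting $E^-$. So $W\neq\emptyset$, and the final rectangle contains a point $(x,y)\in W$. We have $|\xi_A(y)-x|\le\delta$, hence $|\hat x-\xi_A(y)|\le2\delta$. Also $|\hat y-y|\le\delta$.

Along an arc, $\|\mathbf z_A(x)-\mathbf z_A(x')\|^2\le(x-x')^2+|s_x^2-s_{x'}^2|\le4|x-x'|$, and the same bound holds for $\mathbf z_B$. Since $|a|\le2$, the payoff $R_A$ is $(1+2\mathcal L)$-Lipschitz in each policy. The regret $\max_{\mathbf z\in S}R_A(\mathbf z,\mathbf z_B)-R_A(\mathbf z_A,\mathbf z_B)$ vanishes at $(\xi_A(y),y)$ by Lemma 2. At the output it is therefore at most
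$$(1+2\mathcal L)\big(2\sqrt{2\delta}+2\cdot2\sqrt\delta\big)\le7(1+2\mathcal L)\sqrt\delta=\varepsilon .$$
The same argument applies to $B$.

*Running time.* Steps 1 and 4 take $O(nk)$ time, and Steps 2 and 3 make $O(\log(1/\delta))$ tests. We show that each test takes constant time. We use the Tarski–Seidenberg theorem [1]: a first-order formula over the ordered field of reals is equivalent to a Boolean combination of sign conditions on finitely many integer polynomials in its free variables. A fixed formula can thus be evaluated in $O(1)$ operations.

By Lemma 5, the test in Step 2 asks whether some point of $\ell_d$ has $\phi_A\ge0\ge\phi_B$. The link enters only through the two numbers $P(d)$ and $P'(d)$. The square roots are expressed by conditions such as $s_x\ge0$ and $s_x^2+x^2=1$. So this test is one fixed formula in $c_A,c_B,h,x_0,y_0,d,P(d),P'(d)$.

For Step 3, membership in $W$ requires comparing $\xi_A(y)$ with $y+d_\pm$. The comparison is immediate if $y+d_\pm\notin X$, and otherwise it is decided by the sign of $\phi_A(y+d_\pm,y)$. The comparisons of $\xi_B(x)$ with $x-d_\pm$ are analogous. The link now enters only through $P(d_\pm)$ and $P'(d_\pm)$. So whether a given rectangle meets $W$ is also one fixed formula in a constant number of known reals.

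*Collinear instances.* The proof of Lemma 1 gives an explicit PSNE unless (1) has to be maximized. In that case $c_A<0$, so the instance is not consensus-reachable and the link is 1-regular. By Fact 2, at each $x\in(-1,1)$ either the derivative of (1) vanishes and $x$ is a maximizer, or its sign points toward all maximizers. Bisection locates a maximizer within $\delta$ in $O(\log(1/\delta))$ steps. The regret of $A$ is then at most $(1+2\mathcal L)\delta\le\varepsilon$, and that of $B$ is zero. ∎

*Remark.* The constant arising from quantifier elimination is absolute, but we have not tried to make it small.

## 7 Concluding Remarks

For non-collinear preferences, isotonicity alone guarantees that the two-party policy competition game has at most one PSNE. Existence needs more. It is guaranteed exactly by 1-regularity in general, and exactly by 2-regularity in the consensus-reachable case. Under these conditions, an approximate PSNE can be found in logarithmically many steps.

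Three questions remain open.

**Unbiased electorates.** Theorem 3 determines the best exponents when $v=0$. It does not describe all links that guarantee a PSNE in unbiased instances.

**Other domains and more parties.** Lemma 4 relies on the shape of the ball, and the proof of Theorem 1 relies on there being two parties. It would be useful to know how far uniqueness extends.

**Learning dynamics.** Our algorithm is centralized. Since the equilibrium is unique, it is natural to ask whether decentralized gradient ascent with suitable step sizes always converges to it in regular instances.
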